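# Ray Interference and the Limits of Task Rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures how much of ray interference can be removed by rebalancing tasks. We let a designer who knows the problem choose task frequencies and step sizes for REINFORCE (no baseline, step sizes at most one) in a fixed number $S$ of stages. Every task starts with success odds at least $\delta$, and all must reach success probability $1/2$ together. In the $(2\times2)$-bandit of Schaul et al., started with equal odds $\delta\to0$, the optimal number of samples is $\delta^{-E_S+o(1)}$, with $E_S=3,\frac74,\frac{14}{11},\frac{28}{25},\dots$ Over all linear two-action bandits with margin $\gamma$, the worst-case exponent is $\Theta(1+1/(S\gamma^2))$. In particular, some fixed mixture always works. With three actions this fails: we give two jointly solvable tasks that no fixed mixture ever solves, even with exact gradients. Given exact gradients, $O(\gamma^{-1}\log\log(1/\delta))$ stages suffice for any smooth approximator with margin $\gamma$.

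## 1. Introduction

An on-policy learner improves on a task only when it sometimes succeeds at it. When tasks share parameters, progress on one can make success on another so rare that learning stalls. Schaul, Borsa, Modayil and Pascanu [1] named this *ray interference* and exhibited it in a bandit with two contexts. Similar behaviour has been reported in language model training [2], and a suppressed task can even be lost permanently [3].

The remedies listed in [1] include rescaling losses and rebalancing data, and adaptive task sampling remains an active subject [4, 5]. These methods replace the objective $\sum_k J_k$ by
$$J_\omega:=\sum_{k=1}^K\omega_kJ_k .$$
A plateau observed under one choice of $\omega$ might only mean that the choice was poor. We therefore ask what remains when the weights are chosen as well as possible for the given problem and starting point. The answer, in brief, is this:

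> *Tuning the task mixture once does not remove ray interference. The worst-case length of the plateau is determined by how often the mixture may be changed.*

The reason is that a balance between poorly performing tasks is unstable. Whichever task gets ahead is rewarded more often and moves further ahead. Weights can move the balance point, but cannot make it stable.

Section 2 finds the exact exponent for every number of stages in the bandit of [1]. Section 3 treats more contexts, more actions and nonlinear approximators. Section 4 covers earlier work and limitations. The proofs are in the appendices.

## 2. Minimal setting

There are $K$ contexts. Each has one action with reward one, and its other actions have reward zero. The policy chooses the rewarded action with probability $J_k=\sigma(z_k(\theta))$, where $\sigma(z)=1/(1+e^{-z})$. We call $z_k$ the *logit* of context $k$.

All initial logits are at least $-L$, where $L=\log(1/\delta)$. The problem is *solved* at the first time $T$ at which $z_k\ge0$ for all $k$.

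**Definition 1 (Curriculum).** A *stage* fixes a distribution $\mu$ over contexts and step sizes $\eta_k\in[0,1]$. Each step draws $k\sim\mu$ and one on-policy action. If the action is rewarded, $\theta$ increases by $\eta_k\nabla\log J_k$, as in REINFORCE [6]. An *$S$-stage curriculum* runs at most $S$ stages. Its switching times and settings may depend on the whole problem and on everything observed so far. A *fixed mixture* is a one-stage curriculum.

The $\eta_k$ absorb loss weights and reward scales. With $\omega_k=\mu_k\eta_k$, the expected update is $\nabla J_\omega$. The *exact dynamics* are $\dot\theta=\nabla J_\omega$.

### 2.1 Explicit dynamics for two actions

A linear two-action bandit has $z_k=z_k^0+\langle x_k,\theta\rangle$ and starts at $\theta=0$. Then $\theta=\sum_ka_kx_k$, where each success in context $k$ adds $\eta_k(1-J_k)$ to $a_k$. We call $a_k$ the *mass* of context $k$. Its expected increase per step is
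$$u_k=\omega_k\,\sigma'(z_k),\qquad\text{where}\qquad \tfrac14e^{-|z|}\le\sigma'(z)\le e^{-|z|}. \tag{1}$$

**Definition 2 (The $\alpha$-bandit).** For $\alpha\in(0,1)$, take two contexts with unit features, $\langle x_1,x_2\rangle=-\alpha$, and equal initial performance:
$$z_1=-L+a_1-\alpha a_2,\qquad z_2=-L+a_2-\alpha a_1 . \tag{2}$$

The degree of interference in the sense of [1] is $\rho=-\alpha$. The $(2\times2)$-bandit of [1] has features $(1,0,1)$ and $(0,1,-1)$. It is the case $\alpha=\frac12$, up to a factor of two in the step size. Equal initial performance is the favourable case identified there.

### 2.2 The value of each stage

Define
$$E_1=\frac{1+\alpha}{1-\alpha},\qquad E_S=\Big(1-\frac{2(1+\alpha)}{3+\alpha}\,\alpha^{S-1}\Big)^{-1}\quad(S\ge2).$$

**Theorem 1.** *Fix $\alpha$ and $S$, and let $\delta\to0$ in the $\alpha$-bandit.*

*(a) If $E<E_S$, then $\Pr(T\le\delta^{-E})\to0$, uniformly over all $S$-stage curricula.*

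*(b) Suppose that $S=1$ or $\alpha\le\frac12$. If $E>E_S$, there are $S$-stage curricula with $\Pr(T\le\delta^{-E})\to1$.*

For the bandit of [1], this determines the optimal exponent for every $S$:

| Stages $S$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exponent $E_S$ | 3 | 7/4 | 14/11 | 28/25 | 56/53 |

Uniform sampling already attains the exponent 3, so tuning a fixed mixture does not improve the exponent at all.

### 2.3 Slides and pushes

We explain the formula informally, measuring logits and masses in units of $L$. With a budget of $\delta^{-E}$ samples, a context whose logit falls below $-E$ is not rewarded again. By (2), if one context has mass $a$, the other must therefore stay below
$$F(a)=\frac{a+E-1}{\alpha}.$$
Solving the problem requires both masses to reach $A=1/(1-\alpha)$.

A stage can begin with a *slide*, during which the two masses grow together. Sampling noise ends the slide. A smaller step size postpones the end but costs samples, and the longest affordable slide from the initial point gives each context mass
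$$b_0=\frac{E-1}{2(1+\alpha)}.$$

After the slide come winner-take-all *pushes*, during which only one mass grows. The lead can change hands within a stage, but we show that this never saves a stage. After $S$ stages the smaller mass is thus at most $F^{S-1}(b_0)$.

The map $F$ multiplies $a+\frac{E-1}{1-\alpha}$ by $1/\alpha$. Hence, for $S\ge2$,
$$F^{S-1}(b_0)\ge A\iff E\ge E_S, \tag{3}$$
with equality on one side exactly when it holds on the other.

### 2.4 Contrast examples

Without interference ($\alpha=0$), uniform sampling needs at most $\delta^{-1-o(1)}$ samples, by the argument in Appendix A.5. Without noise, equal weights keep $z_1=z_2$ forever, and the problem is solved in time $O(1/\delta)$. With both present, $E_S>1$ for every $S$, so no bounded number of stages restores the tabular exponent.

## 3. Generalizations

**Definition 3 (Margin).** A problem has *margin $\gamma>0$* if, at every $\theta$, all $\|\nabla z_k\|\le1$ and every convex combination of the $\nabla z_k$ has norm at least $\gamma$.

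A margin guarantees that some direction improves all contexts at once. The $\alpha$-bandit has $\gamma^2=(1-\alpha)/2$.

### 3.1 More than two contexts

With many contexts, uniform sampling can lose some of them forever [3]. Once the mixture is tuned, however, the worst case with any number of contexts is comparable to the worst case with two.

**Theorem 2.** *Fix $S\ge1$ and $\gamma\in(0,1/\sqrt2)$, and let $\delta\to0$.*

*(a) Let $E>1+5/(S\gamma^2)$. Every linear two-action bandit with margin $\gamma$ has an $S$-stage curriculum with $\Pr(T\le\delta^{-E})\to1$. The convergence is uniform in $K$, the dimension, the features and the initial logits $z^0_k\ge-L$. The same time bound holds for the exact dynamics.*

*(b) There is a two-context bandit with margin $\gamma$ on which every $S$-stage curriculum has $\Pr(T\le\delta^{-E})\to0$ whenever $E<\max\{1,\,1/(2S\gamma^2)\}$.*

*(c) Start the features of the $\alpha$-bandit from logits $(0,-L)$. Under the exact dynamics, every fixed mixture has $T\ge\delta^{-1/(1-\alpha^2)+o(1)}$, and $1/(1-\alpha^2)\ge1/(4\gamma^2)$ for $\gamma^2=(1-\alpha)/2$.*

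By (a) and (b), the worst-case exponent is $\Theta(1+1/(S\gamma^2))$. By (c), removing the noise does not change this order for fixed mixtures.

The mixture in (a) comes from a fixed-point argument. It puts weight only on the contexts that will be worst *after training with that same mixture*. This property forces progress, whatever happens in the middle of the stage.

### 3.2 More than two actions

One additional action destroys this guarantee. Let $\theta\in\mathbb R^3$ start at zero, and set
$$x_0=(-1,1,0),\qquad x_1=(-8,0,1),\qquad x_2=(4,0,0),$$
$$\ell_0=\langle x_0,\theta\rangle,\qquad \ell_1=\tfrac32L+\langle x_1,\theta\rangle,\qquad z_2=-L+\langle x_2,\theta\rangle .$$
Context 1 is a softmax over three actions with scores $(0,-\ell_0,-\ell_1)$, and the first action is rewarded. Context 2 has two actions. Thus
$$J_1=\frac1{1+e^{-\ell_0}+e^{-\ell_1}},\qquad J_2=\sigma(z_2).$$

Initially $J_1\approx\frac12$ and $J_2\approx\delta$. The features are linearly independent, so every policy with full support is representable. After rescaling $\theta$ by a constant, the problem has a margin that does not depend on $\delta$.

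**Theorem 3.** *There are absolute constants $\delta_0,\eta_0,C>0$ such that, for $\delta\le\delta_0$ and every fixed mixture, the exact dynamics satisfy*
$$\min(J_1,J_2)\le2\delta^{1/6}\quad\text{at all times.}$$
*For sampled REINFORCE with $\eta_1,\eta_2\le\eta_0$, the same holds with probability at least $1-C\delta^{1/4}$.*

The designer faces a dilemma. If context 2 gets too little weight, context 1 suppresses it forever. If it gets enough weight to escape, context 1 learns too slowly to protect itself. The two ranges of weights overlap.

### 3.3 Factored objectives

The identity $\nabla J_k=J_k(1-J_k)\nabla z_k$ holds for any differentiable policy. It is a factored objective in the sense of [1, Section 3.1]. The fixed-point argument extends to this setting if each stage stops before the contexts it trains become saturated.

**Theorem 4.** *Let the logits be arbitrary $C^2$ functions with margin $\gamma$, initially at least $-L$. Under the exact dynamics, some curriculum with at most $\lceil18\gamma^{-1}\log(1+L/2)\rceil$ stages has $T\le81/(\gamma^2\delta)$.*

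A single context with $\|\nabla z\|=\gamma$ already needs time at least $(1/\delta-1)/\gamma^2$, so the time bound is optimal up to a constant. After rescaling, the theorem applies to the example of Section 3.2. There, one stage never suffices, while $O(\log\log(1/\delta))$ stages give time $O(1/\delta)$.

## 4. Discussion

**What was known?** Schaul et al. [1] derived the $(2\times2)$ dynamics and proposed rebalancing, without quantifying its effect. Softmax policy gradient can be exponentially slow in tabular MDPs [7] and can fail with realizable linear features [8].

The closest work is that of He et al. [3]. For group-based updates with given sampling probabilities, they find the sharp margin below which a prompt can be lost permanently. They also show that noise can destroy a symmetric trajectory on which the mean update succeeds. In their sharpness examples, loss has positive probability, and the mean update fails from an open set of starting points. This leaves open whether weights tuned to the starting point can make failure unlikely. Theorem 2 shows that for REINFORCE with two actions they always can, if training stops once the problem is solved. Theorem 3 shows that with three actions they sometimes cannot. We know of no earlier bounds on ray interference in terms of the number of stages.

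**Are fixed weights enough?** Empirical studies find fixed weights competitive with specialized multi-task optimizers [9, 10]. Hu et al. [11] show that fixed weights can miss part of the Pareto front when the model lacks capacity. Our obstruction is different. Capacity is sufficient, and all positive weights have the same optimal policy. The failure lies entirely in the learning dynamics.

**Where do the tools come from?** Our fixed-point lemma is the finite-dimensional variational inequality of Hartman and Stampacchia [12]. Escape from unstable equilibria under noise is classical [13, 14], and we prove the uniform version needed here. The small-step approximation follows Kurtz [15]. The observation that REINFORCE noise vanishes quickly enough to give expected improvement is due to Mei et al. [16].

**What is not covered?** The mixtures in Theorems 2 and 4 depend on the problem, and we give no efficient way to find them. We do not claim that $E_S$ is attained when $\alpha>\frac12$ and $S\ge2$. Our lower bounds for $S\ge2$ use sampling noise, and we do not know whether the number of stages in Theorem 4 is optimal. The sampled results do not cover baselines or adaptive optimizers. Methods that reweight by current performance at every step, such as [17, 18], are also outside the lower bounds.

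## 5. Conclusion

Rebalancing shortens the plateaus of ray interference by an amount that depends on how often it is repeated. For linear two-action policies, the worst-case exponent is $\Theta(1+1/(S\gamma^2))$, and we determined it exactly in the original bandit. With three actions, a fully expressive policy can fail under every fixed mixture. In that case no search over static weights can replace changing them during training.

## A. Detailed derivations for the $\alpha$-bandit

Write $U=\sum_ku_k$. Expectations of one-step increments are conditional on the past. For any $f_n\ge0$ determined before step $n$,
$$\mathbb E\sum_nf_n\,\Delta a_k=\mathbb E\sum_nf_n\,u_k. \tag{4}$$
This gives a *waiting bound*. Consider a set of steps whose membership is decided before each sample is drawn. If $U\ge u$ on these steps, and they can add at most $M$ mass in total, then their expected number is at most $M/u$.

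Unless stated otherwise, runs last at most $N=\lfloor\delta^{-E}\rfloor$ steps. A success in context $k$ multiplies $e^{z_k}$ by at most $1+2(1-J_k)$, so it adds at most 2. A success in the other context lowers $z_k$. Hence, for a constant $C_0=C_0(\alpha,E)$,
$$z_k\le\log(1+2N),\qquad a_1+a_2=\frac{z_1+z_2+2L}{1-\alpha}\le C_0L. \tag{5}$$

Throughout, $r=(1+\alpha)/2$, $D=a_1-a_2$ and $\lambda=\log(u_1/u_2)$. Note that $\mathbb E\,\Delta D=U\tanh(\lambda/2)$.

### A.1 Noise ends a slide

**Lemma 1.** *Fix $\epsilon>0$. Consider a stage with $\omega_1,\omega_2>0$. Let $\eta=\max_k\eta_k$, and let $m$ be the mass gained since the stage began. With probability $1-o(1)$, uniformly in the settings and starting point of the stage,*
$$|\lambda|\ge(1+\alpha)m-\log(1/\eta)-\epsilon L$$
*holds for as long as both logits have remained at most $-\epsilon L$.*

*Proof.* **A reference trajectory.** Up to constants, the logits are $\frac{1-\alpha}2m\pm rD$. Let $\psi$ equal $\log\sigma'$ on $(-\infty,-\epsilon L]$, continued affinely as a $C^1$ function. Then $\psi'=1+o(1)$ uniformly. Extend $\lambda$ to the whole $(m,D)$-plane as $\log(\omega_1/\omega_2)+\psi(z_1)-\psi(z_2)$, so that
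$$\partial_D\lambda=2r+o(1),\qquad\partial_m\lambda=o(1).$$

Let $D_*(m)$ solve $D_*'=\tanh(\lambda/2)$ on $[0,C_0L+1]$, with $\lambda=0$ at the right endpoint. The value $\lambda_*$ of $\lambda$ along this curve satisfies
$$\lambda_*'=(2r+o(1))\tanh(\lambda_*/2)+o(1).$$
Integrating backwards gives $\lambda_*=o(1)$. Hence $D_*'$ and $D_*''$ are also $o(1)$.

Put $X=r(D-D_*(m))$, so that $\lambda/2=\lambda_*/2+(1+o(1))X$. A success of mass $d\le\eta$ changes $X$ by $rd(\pm1-D_*')+o(d^2)$. Using the identity $\tanh(x+y)-\tanh x=\tanh y\,(1-\tanh x\tanh(x+y))$, we get
$$\mathbb E\,\Delta X=U\big((r+o(1))\tanh X+o(\eta)\big),\qquad|\Delta X|=(r+o(1))\Delta m\le\Delta m. \tag{6}$$

**Leaving the reference trajectory.** If $|X|\le1$, then $u_1$ and $u_2$ are comparable, so $\mathbb E(\Delta X)^2\ge c\eta U$. If $|X|>1$, then $X\,\mathbb E\,\Delta X\ge cU$. By (6), in both cases $\mathbb E\,\Delta(X^2)\ge c'\eta U$.

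Let $R=\log L$. By optional stopping, the expected mass gained until $|X|\ge R\sqrt\eta$ is at most $(R+1)^2/c'$. With probability $1-o(1)$ this mass $m_0$ is at most $\sqrt L$. Up to that point the claimed inequality is trivial.

**Exponential growth.** Let $W=\log|\sinh X|$, and consider the region $\sinh^2X\ge R\eta$. There $|X|\ge2\eta$ and $\eta\coth^2X\le2$, and one step changes $W$ by at most 2. Since $W'=\coth X$ and $W''=-1/\sinh^2X$, Taylor's formula and (6) give
$$\mathbb E\,\Delta W=(r+o(1))U,\qquad\mathbb E(\Delta W)^2=O(U).$$

Fix a small $\beta>0$. The increments of $W-(r-\beta)m$ are bounded, with mean at least $\beta U/2$ and second moment $O(U)$. For a small constant $s>0$, the process $\exp(-s(W-(r-\beta)m))$ is therefore a supermartingale in this region.

At mass $m_0$ we have $W\ge\log(R\sqrt\eta)$. By the maximal inequality, with probability at least $1-R^{-s/2}$,
$$W>\tfrac12\log(R\eta)+(r-\beta)(m-m_0)$$
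from then on. In particular, the region is never left.

Finally, $|X|\ge W$ and $|\lambda|\ge(2-o(1))|X|-o(1)$. Since $m\le C_0L$, taking $\beta\le\epsilon/(4C_0)$ proves the lemma. ∎

### A.2 The limiting path

Suppose that Theorem 1(a) fails. We may assume $1<E<E_S$. Let $k'$ denote the context other than $k$.

By (4) and (5), the expected mass gained by context $k$ at steps where
$$u_k\le\delta^{E+\epsilon}\quad\text{or}\quad u_k\le\delta^\epsilon u_{k'} \tag{7}$$
is at most $\delta^\epsilon(1+C_0L)$. So, with probability $1-o(1)$, this mass is at most one for both contexts, and Lemma 1 holds in every stage to which it applies. The same is true if $\epsilon\to0$ slowly enough. We can thus choose a sequence of runs, with $L\to\infty$, that have these properties and solve the problem.

Parametrize each run by total mass, interpolate linearly, and divide masses and logits by $L$. The mass paths are 1-Lipschitz. Along a subsequence they converge uniformly, the stage boundaries converge, and in each stage the limits
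$$h_k=\lim\frac{\log(1/\omega_k)}L,\qquad H=\lim\frac{\log(1/\eta)}L\le h_k$$
exist in $[0,\infty]$.

The limiting path satisfies $z_k=-1+a_k-\alpha a_{k'}$. It first reaches the quadrant $z_1,z_2\ge0$ at some time $t^*$. Since
$$z_k+\alpha z_{k'}=(1-\alpha^2)(a_k-A), \tag{8}$$
both masses are at least $A$ at $t^*$.

Within a stage, put $g_k=|z_k|+h_k$. By (1), (7) and Lemma 1, the path obeys two rules.

- **(i)** The mass $a_k$ is locally constant wherever $g_k>\min(E,g_{k'})$. In particular, $|z_k|\le E-H$ on the closure of any interval on which $a_k$ strictly increases.
- **(ii)** Suppose that $g_1=g_2<\infty$ and $z_1,z_2<0$ on an initial part of the stage with total mass $2b$. Then $2(1+\alpha)b\le H$.

We show that the smaller mass stays below a constant less than $A$ at all times before $t^*$. This contradicts continuity at $t^*$. From now on, the path is cut off at an arbitrary time before $t^*$.

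### A.3 The shape of a stage

**Lemma 2.** *A stage consists of an initial slide, in which each mass grows by some $b$ with $0\le b\le H/(2(1+\alpha))$, followed by at most three alternating pushes.*

*Proof.* If some $h_k$ is infinite, at most one context gains mass. Otherwise let $\Lambda=g_2-g_1$. By (i), only $a_1$ grows where $\Lambda>0$, and only $a_2$ grows where $\Lambda<0$.

In the open quadrant $z_1,z_2<0$ we have $\Lambda=z_1-z_2+h_2-h_1$, so $|\Lambda|$ is nondecreasing there. Suppose that $\Lambda=0$ at a point of this quadrant. Going backwards, $\Lambda$ stays zero, so the masses decrease equally and both logits decrease. The path therefore stays in the quadrant back to the start of the stage. Such zeros form the initial slide, and (ii) bounds its length.

In the region $z_1\ge0>z_2$ we have $\Lambda=h_2-h_1-(z_1+z_2)$. Since $z_1+z_2$ strictly increases, at most one zero of the stage lies in this region. The same holds for the region $z_2\ge0>z_1$. So $\Lambda$ has at most two further zeros. ∎

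**Lemma 3.** *Suppose that a push of context 1 starts at $(z_1,z_2)=(-p,\zeta)$, with $p>0$ and $\zeta\ge-p$. Suppose that it ends at $z_1=P$ and is followed, in the same stage, by a push of context 2. Then*
$$(1-\alpha)P\ge(1+\alpha)p-2\max(\zeta,0)\qquad\text{and}\qquad(1-\alpha^2)P\ge p-\alpha\zeta .$$

*Proof.* During the push, $\Lambda$ starts nonnegative, ends at zero, and strictly increases while $z_1<0$. Hence $P>0$. The problem is not solved when $z_1=0$, so $\zeta<\alpha p$. Comparing $\Lambda$ at the two ends gives
$$\big(\alpha(p+P)-\zeta-P\big)-\big(|\zeta|-p\big)\le0,$$
which is the first inequality.

For the second, consider $(1+\alpha)\big((1+\alpha)p-2\max(\zeta,0)\big)-(p-\alpha\zeta)$. This is concave in $\zeta$, positive at $\zeta=-p$ and zero at $\zeta=\alpha p$. It is therefore nonnegative in between. ∎

### A.4 Lower bound: proof of Theorem 1(a)

**The first stage.** If the stage is nonempty, (i) at the initial point gives $H\le E-1$. So its slide has $b\le b_0$. After the slide, both logits equal $-p$, where $p=1-(1-\alpha)b$.

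If there were a second push, Lemma 3 and (i) would give
$$E\ge H+E_1p=E_1+H-(1+\alpha)b\ge E_1 .$$
This is impossible, because $E<E_S\le E_1$. Hence the smaller mass is at most $b_0$ throughout the first stage. Also $E<E_1$ implies $b_0<A$, which settles $S=1$.

**Later stages.** Suppose that a stage starts with smaller mass $q$, where $F(q)<A$. We claim that the smaller mass stays at most $F(q)$.

Say that $a_1=q\le a_2$ at the start. If $a_1$ does not grow, the claim is immediate. Otherwise let $t_1$ be the start of the first push of context 1, or the end of the slide if there is no such push. At $t_1$ we have
$$a_1=q+b\le a_2,\qquad b\le H,\qquad(z_1,z_2)=(-p,\zeta),$$
with $\zeta\ge-p$ and $0<p\le E-H$. It follows that
$$\alpha a_2(t_1)=q+b-1+p\le q+E-1,$$
that is, $a_2(t_1)\le F(q)$. This proves the claim unless context 1 pushes at $t_1$ and context 2 pushes afterwards.

In that remaining case, (8), Lemma 3 and (i) give
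$$A-q-b=\frac{p-\alpha\zeta}{1-\alpha^2}\le P\le E-H .$$
Then $q\ge A-E$, so $F(q)\ge(A-1)/\alpha=A$, contrary to assumption. The claim follows.

By (3), $b_0\le F(b_0)\le\dots\le F^{S-1}(b_0)<A$. By induction, the smaller mass never exceeds $F^{S-1}(b_0)$. This is the required contradiction. ∎

### A.5 Matching curricula: proof of Theorem 1(b)

**One stage.** Sample uniformly with $\eta_k=1$. By (2), $z_k+\alpha z_{k'}\ge-(1+\alpha)L$. With (5), this gives $z_k\ge-(1+\alpha+\alpha E)L-O(1)$.

Before $T$, some logit is negative, so $U\ge c\,\delta^{1+\alpha+\alpha E}$. The waiting bound gives
$$\mathbb E\min(T,N)=O\big(L\,\delta^{-(1+\alpha+\alpha E)}\big).$$
This is $o(N)$ when $E>E_1$, and Markov's inequality finishes the proof.

**Several stages.** Let $\alpha\le\frac12$ and $S\ge2$. Define $F$ and $b_0$ using $E=E_S$, and drop the limit of $N$ steps. Put $A_j=F^j(b_0)$ for $0\le j<S$, and $A_S=A$. By (3), $A_{S-1}=A\le2$. The curriculum is as follows.

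- Stage 1 samples uniformly with $\eta_1=\eta_2=\eta=\delta^{E-1}$, until the larger mass reaches $A_1(L+1)$.
- Stage $j\ge2$ trains only the context that has the smaller mass at its start, with step size one, until that mass reaches $A_j(L+1)$.

At the end, both masses lie in $[A(L+1),A(L+1)+1]$, so both logits are positive. It remains to bound the time.

Fix a small $\epsilon>0$. In stage 1 we have $|\lambda|\le2r|D|$, because $\log\sigma'$ is 1-Lipschitz. So $Y=D^2+\eta/(2r)$ satisfies $\mathbb E\,\Delta Y\le2rYU$. As $\eta\to0$, each step changes $Y$ by a factor $1+o(1)$. Hence $Ye^{-\kappa m}$ is a supermartingale for any fixed $\kappa>2r$ and all large $L$.

The probability that $|D|$ reaches one while $m\le2(b_0-\epsilon)L+3$ is therefore $O(\eta\,e^{2\kappa(b_0-\epsilon)L})$. Since $\eta=e^{-4rb_0L}$, this is $o(1)$ for $\kappa$ close to $2r$. So, with probability $1-o(1)$, both masses are at least $(b_0-\epsilon)L$ when stage 1 ends.

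Because $A\le2$, no logit ever exceeds $L+3$. In stage 1 the larger logit is at least $-L$, so $U\ge c\eta\delta=c\delta^E$. In stage $j\ge2$, the trained logit is at least
$$(-1+A_{j-2}-\epsilon-\alpha A_{j-1})L-O(1)=-(E+\epsilon)L-O(1),$$
so $U\ge c\delta^{E+\epsilon}$. Each stage adds $O(L)$ mass. The waiting bound gives $T\le\delta^{-E_S-2\epsilon}$ with probability $1-o(1)$. ∎

## B. Derivations for the generalizations

**Lemma 4.** *For any continuous map $\phi$ from the probability simplex to $\mathbb R^K$, some $\mu$ is supported on the smallest coordinates of $\phi(\mu)$.*

*Proof.* Map $\mu$ to the Euclidean projection of $\mu-\phi(\mu)$ onto the simplex. By Brouwer's theorem this map has a fixed point. There, $\langle\phi(\mu),\nu-\mu\rangle\ge0$ for every $\nu$ in the simplex, which is the claim. ∎

### B.1 Proof of Theorem 2

**(a) Choosing a stage.** Put $M=(L+S)/(S\gamma^2)$. Suppose that the stage starts at $\theta_0$ with smallest logit $\ell\in[-L,0)$. For a mixture $\mu$ with equal step sizes, the exact dynamics parametrized by mass are
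$$\theta'=v(\theta):=\sum_kw_kx_k,\qquad w_k=\frac{\mu_k\sigma'(z_k)}{\sum_j\mu_j\sigma'(z_j)} .$$
We have $\|v\|\le1$. The Jacobian of $v$ is $\sum_kw_k(1-2J_k)(x_k-v)x_k^\top$, which has norm at most one. The endpoint $\theta(M)$ depends continuously on $\mu$.

By Lemma 4, we can choose $\mu$ supported on contexts whose logit at $\theta(M)$ equals the smallest final logit $\ell'$. Write $\theta(M)-\theta_0=\sum_ka_kx_k$. The $a_k$ are nonnegative, sum to $M$, and vanish outside the support of $\mu$. Therefore
$$\gamma^2M^2\le\|\theta(M)-\theta_0\|^2=\sum_ka_k\big(\ell'-z_k(\theta_0)\big)\le M(\ell'-\ell).$$
The smallest logit thus rises by at least $\gamma^2M=L/S+1$.

Also $\ell'\le\ell+M$, and each supported logit stays within $M$ of $\ell'$. So the supported logits have absolute value at most $L+2M$ throughout. With unit step sizes, the exact stage takes time at most $4Me^{L+2M}$.

**Sampling.** Use the same $\mu$ with $\eta_k=\eta=e^{-3M}$, until the stage has gained mass $M$. Then
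$$\theta_n=\theta_0+\sum_{i<n}v(\theta_i)\,\Delta m_i+\xi_n,$$
where $\xi_n$ is a martingale with $\mathbb E\|\xi_n\|^2\le4\eta(M+1)$. By Doob's inequality, $\sup_n\|\xi_n\|\le M\sqrt\eta$ with probability $1-O(1/M)$.

On that event, Grönwall's inequality in the mass variable keeps the run within $O(M\sqrt\eta\,e^M)=o(1)$ of the exact path. So the smallest logit rises by at least $L/S$, and $U\ge\frac14\eta\,e^{-L-2M-1}$ at every step. By the waiting bound, the expected number of steps with such a value of $U$ is $O(Me^{L+5M})$. At most $S$ stages are needed, and Markov's inequality proves (a).

**(b)** Take the $\alpha$-bandit with $\alpha=1-2\gamma^2$. Since $2(1+\alpha)/(3+\alpha)\ge\alpha$,
$$E_S\ge\frac1{1-\alpha^S}\ge\max\Big\{1,\frac1{S(1-\alpha)}\Big\}.$$
This also holds for $S=1$. Now apply Theorem 1(a).

**(c)** Suppose that $T\le\delta^{-E}$ along a sequence $\delta\to0$. Under the exact dynamics, $\frac{d}{dt}e^{z_k}\le1$, so the total mass is $O(L)$. The estimate for (7) then holds deterministically. As in Appendix A.2, we obtain a limiting path that obeys (i).

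This path starts at $(0,-1)$, outside the open negative quadrant. The proof of Lemma 2 shows that it has no slide and at most three pushes. The first push of context 2 starts at some $(z_1,z_2)=(\zeta,-p)$ with $\zeta\ge0$ and $p-\alpha\zeta=1$.

If this push solves the problem, then $\zeta\ge\alpha p$, so $E\ge p\ge1/(1-\alpha^2)$. Otherwise context 1 pushes next. Lemma 3 with the contexts exchanged then gives $E\ge P\ge1/(1-\alpha^2)$. Finally, $1-\alpha^2\le2(1-\alpha)=4\gamma^2$. ∎

### B.2 Proof of Theorem 3

In this proof, $c$ and $C$ denote absolute constants. For $i=0,1$, let $\pi_i=J_1e^{-\ell_i}$ be the probabilities of the wrong actions in context 1. A success in context 1 adds $\eta_1(\pi_0x_0+\pi_1x_1)$ to $\theta$.

Write $\theta=a_0x_0+a_1x_1+a_2x_2$. These three masses are nondecreasing, have increments at most one, and satisfy (4) with rates
$$u_i=\omega_1J_1\pi_i\le\omega_1e^{-|\ell_i|}\quad(i=0,1),\qquad u_2=\omega_2\sigma'(z_2).$$

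Since $x_1+2x_2=(0,0,1)$,
$$\ell_1+2z_2=a_1-L/2,\qquad\text{and so}\qquad J_1J_2^2\le e^{\ell_1+2z_2}=\delta^{1/2}e^{a_1}. \tag{9}$$
As long as $a_1<1$, this gives $\min(J_1,J_2)\le2\delta^{1/6}$. It suffices to show that $a_1$ reaches one with probability $O(\delta^{1/4})$.

**Case 1: $\omega_2\le\delta^{-3/4}\omega_1$.** While $a_1+a_2<1$,
$$\ell_0=2a_0+O(1),\qquad\ell_1=\tfrac32L+8a_0+O(1),\qquad z_2=-L-4a_0+O(1).$$
Thus $u_0\ge c\,\omega_1e^{-2a_0}$ and $u_1+u_2\le C\delta^{1/4}e^{-2a_0}u_0$.

Stop when $a_1+a_2$ reaches one. By (4), its expected final value is at most
$$C\delta^{1/4}\,\mathbb E\sum_ne^{-2a_0}\Delta a_0=O(\delta^{1/4}).$$
Markov's inequality finishes this case.

**Case 2: $\omega_1<\delta^{3/4}\omega_2$.** Let $U=u_0+u_1+u_2$. We have $\nabla J_\omega=\sum_iu_ix_i$, so linear independence gives $\|\nabla J_\omega\|\ge cU$.

The logarithm of every action probability is $C$-Lipschitz in $\theta$. Hence $\|\nabla^2J_\omega\|\le CU$, and $U$ changes by a bounded factor along one step. Also $\mathbb E\|\Delta\theta\|^2\le C\eta_0U$. For small $\eta_0$, Taylor's formula gives $\mathbb E\,\Delta J_\omega\ge cU^2$. Since $0\le J_\omega\le2\omega_2$,
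$$\mathbb E\sum_nu_2^2\le C\omega_2 .$$

While $a_1<1$, equation (9) gives $|\ell_1|\ge2|z_2|-L/2$. By (1),
$$u_1\le\omega_1\delta^{-1/2}e^{-2|z_2|}\le16\,\omega_1\delta^{-1/2}\,u_2^2/\omega_2^2 .$$
Stop when $a_1$ reaches one. Its expected final value is at most $C\delta^{-1/2}\omega_1/\omega_2\le C\delta^{1/4}$, and Markov's inequality applies again.

For the exact dynamics, both calculations hold with integrals in place of expected sums, and with no condition on step sizes. They bound the stopped mass by $C\delta^{1/4}$. This is below one for small $\delta$, so the stop never occurs. ∎

### B.3 Proof of Theorem 4

Use unit step sizes, so that $\omega=\mu$. Suppose that a stage starts with smallest logit $\ell<0$. Follow the dynamics for path length $d=(2-\ell)/2$.

The margin ensures that $\nabla J_\mu$ never vanishes, so the endpoint of the unit-speed flow depends continuously on $\mu$. By Lemma 4, choose $\mu$ supported on contexts that attain the smallest final logit $\ell'$.

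The logits are 1-Lipschitz, so $\ell'\le\ell+d$. Every supported logit is then at most $\ell+2d=2$ throughout the stage. For these contexts $1-J_k\ge1/9$, and therefore
$$\|\nabla J_\mu\|\ge\gamma\sum_k\mu_kJ_k(1-J_k)\ge\gamma J_\mu/9. \tag{10}$$

The value $J_\mu$ starts at least at $\sigma(\ell)$ and ends exactly at $\sigma(\ell')$. Integrating (10) over path length gives $\sigma(\ell')\ge e^{\gamma d/9}\sigma(\ell)$. As $\log\sigma$ is increasing and 1-Lipschitz, $\ell'\ge\ell+\gamma d/9$. Equivalently,
$$2-\ell'\le(1-\gamma/18)(2-\ell).$$
The smallest logit is thus nonnegative after at most $\lceil18\gamma^{-1}\log(1+L/2)\rceil$ stages.

In the original time variable, (10) gives $\frac d{dt}(-1/J_\mu)\ge\gamma^2/81$. The stage therefore lasts at most $81\gamma^{-2}(e^{-\ell}-e^{-\ell'})$. These bounds telescope to at most $81/(\gamma^2\delta)$. ∎
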